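\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title[Tilting beyond the data]{Tilting beyond the data: the sample complexity of tilting an unknown Gaussian mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We are given samples of a random vector with unknown law, and must produce a sample from its exponential tilt of strength $\theta$. We determine the cost of this task, over all algorithms, when the vector is an arbitrary signal in a known ball of radius $R$ in $\R^d$ plus standard Gaussian noise. For fixed $R$ and a fixed small total variation error, the logarithm of the minimax sample size is the median of
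$$R\theta\log\theta,\qquad \log d,\qquad \theta^2/2,$$
up to $O(\theta)$ and uniformly in $d$. The last value is the cost of self-normalized importance resampling, which is therefore far from optimal unless the dimension is enormous. In fixed dimension, for $1\le R\le\theta/6$, we find the exact exponent, which is an elliptic integral. The same exponent governs a dimension-free stability inequality for the tilts of a fitted mixture. For fixed $d$ and $R$, it follows that $n$ samples determine, with vanishing relative error, the probability of every event down to $\exp\{-\lambda(\log n)^2/(2R^2(\log\log n)^2)\}$. This holds for every $\lambda<1$ and for no $\lambda>1$.
\end{abstract}

\maketitle

\section{INTRODUCTION}

To tilt a probability law is to multiply it by a weight, usually an exponential one, and renormalize. This is how views are imposed on a market model \cite{Meu}, how heat waves are drawn from a climate model \cite{RWB}, and how a generative model is steered towards a reward. Often the law is known only through samples. How many are needed to produce one sample from the tilted law?

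Iyer et al.\ \cite{Iyer} studied this question for the reweighed empirical estimator, that is, for self-normalized importance sampling. They relate its accuracy to the normalized second moment $M_\theta$ of the weights. This quantity grows polynomially in the tilt $\theta$ for bounded vectors with regularly varying tails, and super-polynomially for normal-like vectors. They conclude that unbounded vectors are much harder to tilt. The sequel \cite{Mandal} trains a diffusion model on the reweighed sample, and shows that reweighting is asymptotically minimax for a fixed tilt. It leaves open the exponential growth of its bounds in $\theta$, and the question of lower bounds for its sampler.

Reweighting fails when no data point lies where the tilted law lives. If nothing is assumed about the law, no method can do substantially better \cite{BP,BS}. But a normal-like law is not arbitrary, and an algorithm need not return one of its data points. The fundamental limit is thus a question about extrapolation: how far beyond its data can any algorithm tilt?

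We answer this question for the nonparametric class that joins the bounded and normal-like settings of \cite{Iyer}. Let $\cG_{d,R}$ be the set of laws of
$$X=S+G,\qquad \|S\|\le R,\qquad G\sim\cN(0,I_d)\text{ independent of }S.$$
The law $\mu$ of the signal $S$ is otherwise arbitrary. Such laws describe bounded quantities measured with Gaussian error, and they are the laws that an early-stopped diffusion model for bounded data aims to produce. By rotation, every linear tilt of $P\in\cG_{d,R}$ can be written as $P_\theta(dx)\propto e^{\theta x_1}P(dx)$ with $\theta\ge0$. Completing the square gives
\begin{equation}\label{eq:tilt}
P_\theta=\mu_\theta*\cN(\theta e_1,I_d),\qquad \mu_\theta(du)\propto e^{\theta u_1}\mu(du).
\end{equation}
A known noise variance $\sigma^2$ is covered by replacing $(R,\theta)$ with $(R/\sigma,\sigma\theta)$.

A \emph{sampler} is a randomized map from $n$ independent samples of $P$ to a point of $\R^d$. It may depend on $d$, $R$ and $\theta$. Its error is the total variation distance between $P_\theta$ and the unconditional law of its output. Let $n^*_\epsilon(d,R,\theta)$ be the least $n$ for which some sampler has error at most $\epsilon$ for all $P\in\cG_{d,R}$. Drawing a point from an estimator of $P_\theta$ with expected total variation error at most $\epsilon$ gives such a sampler.

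The quantity that takes the place of $\log M_\theta$ is
\begin{equation}\label{eq:L}
\cL=\cL(R,\theta)=\theta^2\int_{1-2R/\theta}^1 s\,\bK(s)\,ds,\qquad
\bK(s)=\int_0^{\pi/2}\frac{d\alpha}{\sqrt{1-s^2\sin^2\alpha}}.
\end{equation}
The classical expansion $\bK(1-t)=\frac12\log(8/t)+O(t\log(1/t))$ gives, for $R\le\theta/6$,
\begin{equation}\label{eq:Lasy}
\cL=R\theta\log\frac{4e\theta}{R}+O\Big(R^2\log\frac\theta R\Big).
\end{equation}
For comparison, when $R$ is fixed we have $\log M_\theta=\theta^2+O(\theta)$, and reweighting needs $\log n=\theta^2/2+O(\theta)$. We prove the following.

\begin{enumerate}[label=(\alph*)]
\item In low dimension, for $R$ bounded below and at most $\theta/6$, the minimax sample size at a fixed small error is $\exp(\cL+o(R\theta))$. For fixed $R$ this is $(4e\theta/R)^{R\theta}e^{o(\theta)}$, which is $M_\theta^{o(1)}$.
\item In any dimension, for the same $R$ and $\theta$, two mixtures have nearly the same tilt once their squared Hellinger distance is somewhat below $e^{-\cL}$. The exponent is sharp.
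\item For fixed $d$ and $R$, a single maximum likelihood fit handles every tilt, linear or not, whose density ratio is at most $\exp\{\lambda(\log n)^2/(2R^2(\log\log n)^2)\}$ with $\lambda<1$. No procedure does so for $\lambda>1$.
\item For fixed $R$ and fixed small $\epsilon$, uniformly in the dimension,
$$\log n^*_\epsilon=\operatorname{median}\big\{R\theta\log\theta,\ \log d,\ \theta^2/2\big\}+O(\theta).$$
\end{enumerate}

The threshold $\theta^2/2$ for reweighting is known. It follows from the theory of sums of random exponentials \cite{BBM}, and from the relative entropy criterion of Chatterjee and Diaconis \cite{CD}. The literature on Gaussian mixtures provides Hellinger rates for the untilted law \cite{GV,SG}, comparisons between divergences \cite{JPW}, and rates for the mixing measure \cite{WY,DWYZ}. Stable extrapolation of analytic functions is studied in \cite{DT}; see also \cite{Ext}. To our knowledge, the minimax cost of a large tilt of a Gaussian mixture was not previously known, even to the order of its logarithm.

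Several of our tools are borrowed. The duality between linear estimators and two-point lower bounds goes back to Donoho and Liu \cite{DL}, and was combined with complex analysis by Polyanskiy and Wu \cite{PW}. Moment matching for Gaussian mixtures is used in \cite{CL,WY}, and spectral dimension reduction in \cite{VW,DWYZ}. We also use the Bargmann transform \cite{Bar} and ideas from weighted potential theory \cite{ST}. The main new steps are the reduction of tilting to a free boundary problem, its explicit solution, and a lower bound for samplers in high dimension.

Section~\ref{sec:low} treats (a), Section~\ref{sec:fit} treats (b) and (c), and Section~\ref{sec:high} treats (d). Appendix~\ref{app:pot} solves the free boundary problem. Appendices~\ref{app:low}, \ref{app:fit} and \ref{app:high} contain the proofs for the three sections.

\textbf{Notation}: We write $\varphi$ for the standard normal density, $G_1$ for a standard normal variable, and $p,q$ for the densities of $P,Q$. We put $Pw=\int w\,dP$, $\TV(P,Q)=\frac12\|p-q\|_1$ and $\Hel^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order. The positive constants $c,C$ may change from line to line.

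\section{TILTING IN LOW DIMENSIONS}\label{sec:low}

We first record the benchmark set by reweighting. The argument is standard \cite{CD}.

\begin{lemma}\label{lem:snis}
Let $P\in\cG_{d,R}$ and $b>0$. Drawing a data point with probability proportional to $e^{\theta x_1}$ has error at most
$$\Prob(G_1>b)+\tfrac12\big(e^{\theta^2/2+(2R+b)\theta}/n\big)^{1/2}.$$
If $\theta>2R+b$, every sampler that returns one of its data points has error at least $\Prob(G_1\le b)-ne^{-(\theta-2R-b)^2/2}$.
\end{lemma}

In particular, for Gaussian tails the condition $n\gg M_\theta$ of \cite{Iyer} is not necessary even for reweighting. We now allow all algorithms, and work in the regime of strong tilts.

\begin{assumption}\label{ass}
A number $R_0>0$ is fixed, $R_0\le R\le\theta/6$, and $N=R\theta$ exceeds a constant depending on $R_0$. We write $\Delta=N^{2/3}\log N$. The constants $c,C$ depend only on $R_0$, and $o(1)$ refers to $N\to\infty$.
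\end{assumption}

Note that $\cL\ge N$, so $\Delta=o(\cL)$.

\begin{theorem}\label{thm:low}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=(\alph*)]
\item If $d\le N^{2/3}$ and $\log n\ge\cL+C\Delta$, there is an estimator $\widehat Q$ such that
$$\E\,\TV(\widehat Q,P_\theta)\le e^{-cN^{1/3}}\qquad\text{for all }P\in\cG_{d,R}.$$
\item For every $d$ there are $P^-,P^+\in\cG_{d,R}$ such that
$$\Hel^2(P^-,P^+)\le e^{-\cL+C\Delta},\qquad \TV\big(P^\pm_\theta,\cN((\theta\pm R)e_1,I_d)\big)=o(1),$$
and $P^-e^{\theta x_1}/P^+e^{\theta x_1}=o(1)$.
\end{enumerate}
Consequently, for $d\le N^{2/3}$ and fixed $0<\epsilon<\frac12\Prob(|G_1|\le R_0)$,
$$\log n^*_\epsilon(d,R,\theta)=\cL+O(\Delta)\qquad\text{as }N\to\infty.$$
\end{theorem}

The transition is abrupt. Just above $e^{\cL}$ samples, the whole tilted law can be estimated. Just below, one cannot tell at which end of the ball the tilted signal lies. The laws $P^\pm_\theta$ are separated by the event $\{x_1\le\theta\}$, so in one dimension the same threshold holds for the Kolmogorov--Smirnov loss used in \cite{Iyer}.

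Here is a heuristic for the leading term when $R$ is fixed. With $n$ samples one can estimate the moments of $S$ up to the order $j$ for which $j!\approx n$. Approximating $e^{\theta u}$ with small \emph{relative} error on an interval of length $2R$ takes a polynomial of degree about $R\theta$. Hence $\log n\approx R\theta\log\theta$.

The estimator replaces each data point by a signed function located near $\theta$, far from the data. We state its properties after translating $[-R,R]$ to $[0,2R]$.

\begin{proposition}\label{prop:kernel}
Under Assumption~\ref{ass}, there are a bounded interval $I$ and real measurable functions $\kappa(x,y)$ and $\bar h(x)$, with $|\kappa(x,y)|\le\bar h(x)\1_I(y)/|I|$, such that for all $u\in[0,2R]$,
\begin{gather}
\int\big|\E\,\kappa(u+G_1,y)-e^{\theta u}\varphi(y-\theta-u)\big|\,dy\le\eta\,e^{\theta u},\qquad \eta=e^{-cN^{1/3}},\label{eq:bias}\\
\E\,\bar h(u+G_1)^2\le B\,e^{\theta u},\qquad B=e^{\cL+C\Delta}.\label{eq:var}
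\end{gather}
\end{proposition}

We briefly explain where \eqref{eq:L} comes from. If $\E h(G_1)^2\le n$, then $F(u)=\E h(u+G_1)$ extends to an entire function with $\log|F(z)|\le\frac12(\log n+|z|^2)$. We want $\log|F(u)|\approx\theta u$ on $[0,2R]$. So we need a subharmonic function that equals $\theta u$ on this interval and stays below a paraboloid. At the lowest possible height of the paraboloid, the function leaves it along a free boundary. That boundary turns out to be one loop of a Cassini oval, and the height is $\cL/2$. The maximum principle then gives the lower bound, and H\"ormander's theorem turns the subharmonic function into an estimator.

\section{TILTING A FITTED MODEL}\label{sec:fit}

The kernel in Proposition~\ref{prop:kernel} need not be computed. Its existence forces every mixture that fits the untilted law well to have the correct tilt.

\begin{theorem}\label{thm:stab}
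Let Assumption~\ref{ass} hold and let $d\ge1$ be arbitrary. Let $P$ and $Q$ be convolutions of $\cN(0,I_d)$ with probability measures supported in the slab $\{|u_1|\le R\}$. Then both
$$\TV(P_\theta,Q_\theta)\qquad\text{and}\qquad\frac{|Pe^{\theta x_1}-Qe^{\theta x_1}|}{\max(Pe^{\theta x_1},Qe^{\theta x_1})}$$
are at most $e^{-cN^{1/3}}+e^{\cL/2+C\Delta}\,\Hel(P,Q)$.
\end{theorem}

By Theorem~\ref{thm:low}(b), the exponent $\cL/2$ is sharp up to $O(\Delta)$.

As an example, fix $R$, let $P\in\cG_{d,R}$, and let $Q$ be the law of any generative model whose last step clips to the ball and adds the Gaussian noise. If $\Hel^2(P,Q)\le e^{-\ell}$, then the exact tilts of $Q$ are accurate for large $\theta$ up to $(1-o(1))\ell/(R\log\ell)$. For a model without this structure, the same fit guarantees nothing beyond $\theta\approx\sqrt{2\ell}$, as one sees by cutting off the tail of $P$.

Theorem~\ref{thm:stab} is deterministic, so it applies to all directions and strengths at once. This allows us to treat nonlinear tilts. For a weight $w\ge0$ with $0<Pw<\infty$, let $P_w(dx)=w(x)P(dx)/Pw$. Let $\mathcal W(P,\Lambda)$ be the set of such weights with $\sup w\le e^\Lambda Pw$. It contains the indicator of every event of probability at least $e^{-\Lambda}$.

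\begin{theorem}\label{thm:all}
Fix $d$, $R$ and $\lambda>0$, and put
$$\Lambda_n=\frac{\lambda(\log n)^2}{2R^2(\log\log n)^2}.$$
\begin{enumerate}[label=(\alph*)]
\item If $\lambda<1$, a maximum likelihood estimator $\widehat P$ over $\cG_{d,R}$ satisfies
$$\sup_{w\in\mathcal W(P,\Lambda_n)}\bigg\{\TV(\widehat P_w,P_w)+\Big|\frac{\widehat Pw}{Pw}-1\Big|\bigg\}\to0$$
in probability as $n\to\infty$, uniformly over $P\in\cG_{d,R}$.
\item If $\lambda>1$, there are $P^\pm\in\cG_{d,R}$ and $w\in\mathcal W(P^-,\Lambda_n)\cap\mathcal W(P^+,\Lambda_n)$, all depending on $n$, such that $\TV((P^-)^{\otimes n},(P^+)^{\otimes n})\to0$, while $P^-w/P^+w\to0$ and $\TV(P^-_w,P^+_w)\to\Prob(|G_1|\le R)$.
\end{enumerate}
\end{theorem}

Thus tilts with density ratio at most $e^\Lambda$ cost $\exp\{(1+o(1))R\sqrt{\Lambda/2}\,\log\Lambda\}$ samples in the worst case, whereas resampling can need order $e^\Lambda$. The proof shows that the fitted density is correct in ratio out to distance $(1-o(1))\log n/(R\log\log n)$, although the data end near $\sqrt{2\log n}$. It also shows that, for $\lambda>1$, relative estimation already fails for a half-space of probability at least $e^{-\Lambda_n}$.

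\section{TILTING IN HIGH DIMENSIONS}\label{sec:high}

Reweighting has one advantage over extrapolation. It copies the coordinates orthogonal to the tilt from a data point, without having to learn their law. The next theorem determines when this matters.

\begin{theorem}\label{thm:high}
For every $R>0$ there is $\epsilon_0>0$ with the following property. For each $\epsilon\in(0,\epsilon_0)$ there are $C$ and $\theta_0$, depending only on $R$ and $\epsilon$, such that for all $\theta\ge\theta_0$ and all $d\ge1$,
$$\Big|\log n^*_\epsilon(d,R,\theta)-\operatorname{median}\Big\{R\theta\log\theta,\ \log d,\ \frac{\theta^2}2\Big\}\Big|\le C\theta.$$
\end{theorem}

There are therefore three regimes. Up to factors $e^{O(\theta)}$, they are as follows.
\begin{enumerate}[label=(\alph*)]
\item If $d\le\theta^{R\theta}$, tilting costs $\theta^{R\theta}$ samples, as it does in one dimension.
\item If $\theta^{R\theta}\le d\le e^{\theta^2/2}$, it costs $d$ samples.
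\item If $d\ge e^{\theta^2/2}$, it costs $e^{\theta^2/2}$ samples, and reweighting is optimal among all algorithms.
\end{enumerate}

One might expect the costs $d$ and $\theta^{R\theta}$ to multiply. They do not, because $\mu_\theta\le e^{2R\theta}\mu$. Every direction that matters after tilting therefore leaves a trace in the untilted second moment matrix, and it can be found there before any extrapolation.

For the lower bound it is not enough to show that a direction cannot be learned, since a sampler need not learn it. We attach a hidden direction $v$ to a rare component, and show that the data barely increase the posterior second moment of $v$ along any direction. No output of the right length can then align with $v$ as strongly as a true tilted sample does.

\section{CONCLUSION}

For a bounded signal observed in Gaussian noise, the range of the data does not limit the range of feasible tilts. Fitting a mixture and then tilting it attains the optimal exponent in fixed dimension, while reweighting attains it only in very high dimension.

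Some questions remain. We assumed that the noise level and the ball are known, and we made no claims about running time. For $R>\theta/6$ we have not found the exact exponent. There, Lemma~\ref{lem:snis} and an atom of mass of order $e^{-2R\theta}$ hidden at $Re_1$ give only $2R\theta-O(1)\le\log n^*_\epsilon\le2R\theta+\theta^2/2+O(\theta)$, for large $\theta$ and small fixed $\epsilon$. It would also be interesting to treat the noise densities proportional to $e^{-K\|x\|^\alpha}$ considered in \cite{Iyer}.

\appendix

\section{The extremal potential}\label{app:pot}

Let $0<R\le\theta/6$, $N=R\theta$ and $D=2R$. We call $[0,D]\subset\CC$ the slit. Every $z\in\CC$ can be written as
$$z=R(1+\cosh\omega),\qquad\omega=g+i\alpha,\quad g\ge0.$$
The coordinate $g=g(z)$ is the Green function of the complement of the slit. It is continuous and subharmonic on $\CC$, vanishes on the slit, and is harmonic elsewhere. We shall use the elementary bounds
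\begin{equation}\label{eq:g}
\tfrac12Rg^2\le\operatorname{dist}(z,[0,D])\le R\sinh g\le|z-R|,\qquad|\nabla g|\le\frac1{R\sinh g}.
\end{equation}
Define $\xi(z)=1-(1-z/\theta)^2$ and $k=\sqrt{\xi(D)}$, and let
$$\Omega=\{z:\ |\xi(z)|<k,\ \re z<\theta\}.$$
This is the interior of one loop of the Cassini oval $|z|\,|z-2\theta|=k\theta^2$. The map $\xi$ sends $\Omega$ conformally onto the disc of radius $k$, with inverse $\theta(1-\sqrt{1-\xi})$. It sends the slit onto $[0,k^2]$. All square roots are principal.

\begin{lemma}\label{lem:pot}
We have $\{g\le\frac14\}\subset\Omega\subset\{|z|\le\min(\theta/2,2\sqrt N)\}$. There is a continuous function $U$ on $\overline\Omega$ with the following properties, where $C_1$ is an absolute constant.
\begin{enumerate}[label=(\alph*)]
\item $U$ is subharmonic in $\Omega$ and harmonic off the slit. On the slit, $U(u)=\theta u$.
\item $-C_1Ng^3\le U(z)-\theta\re z\le C_1Ng$ whenever $g\le\frac18$.
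\item $U(u)\le\theta u-\frac\theta3(u-D)^{3/2}u^{-1/2}$ for real $u>D$ in $\Omega$.
\item $U(z)\le\frac12(\cL+|z|^2)$. On $\partial\Omega$ the two sides have equal values and gradients.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $k^2=\frac{2R}\theta(2-\frac{2R}\theta)$, we have $\frac{10R}{3\theta}\le k^2\le\frac{4R}\theta$ and $k\le\frac{\sqrt5}3<\frac34$. The Taylor coefficients of $1-\sqrt{1-\xi}$ are nonnegative. Hence $|z|\le\theta(1-\sqrt{1-k})\le\min(\theta/2,\theta k)$ on $\Omega$, and $\theta k\le2\sqrt N$. If $g(z)\le\frac14$, then $|z-u|\le0.26R$ for some $u$ in the slit, and
$$|\xi(z)-\xi(u)|=|z-u|\,|2\theta-z-u|/\theta^2\le0.6R/\theta\le0.2k^2.$$
Thus $|\xi(z)|\le1.2k^2<k$, which proves the inclusions.

On $\overline\Omega$ minus the slit, set
$$\sigma(z)=\sqrt{1-\frac{k^2}{\xi(z)}}=\sqrt{1-\frac Dz}\;q(z),\qquad q(z)=\sqrt{1-\frac D{2\theta-z}}.$$
The two expressions agree because they are holomorphic, have the same square, and are positive for real $z>D$. For $|z|\le\theta/2$ the function $q$ is holomorphic with $|q|\le2$, and $q\ge\frac12$ at real points. Define
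$$U(z)=\theta\,\re\int_0^z(1-\sigma(z'))\,dz'.$$
The boundary values of $\sigma$ on both sides of the slit are integrable and purely imaginary. So $U$ is single-valued, continuous and harmonic off the slit, and it equals $\theta u$ on the slit. Part (c) follows by integrating $\sigma(t)\ge\frac12\sqrt{(t-D)/u}$ over $t\in[D,u]$.

Put $W=U-\theta\re z$. Since $\sqrt{1-D/z}=\tanh(\omega/2)$ and $dz=R\sinh\omega\,d\omega$,
$$\partial_gW=N\re\Gamma(g+i\alpha),\qquad\Gamma(\omega)=(1-\cosh\omega)\,q(R+R\cosh\omega).$$
The function $\Gamma$ is holomorphic and bounded by an absolute constant on $|\re\omega|\le\frac14$. It is real and nonnegative on the imaginary axis, so $\Gamma'$ is purely imaginary there. By Cauchy's estimates, $-Cg^2\le\re\Gamma(g+i\alpha)\le C$ for $0\le g\le\frac18$. Integrating in $g$ gives (b). Moreover, the derivative of $W$ in the normal direction away from the slit is nonnegative on both sides. Hence $W$ is subharmonic across the open slit. The endpoints are removable because $W$ is continuous. This proves (a).

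We turn to (d). With $\partial$ the Wirtinger derivative, $2\partial U=\theta(1-\sigma)$ and $2\partial(|z|^2/2)=\bar z$. On $\partial\Omega$ we have $k^2/\xi=\bar\xi$, so $\sigma=1-\bar z/\theta$ and the gradients agree. (That is, $\theta(1-\sigma)$ is the Schwarz function \cite{Dav} of $\partial\Omega$.) Hence $2U-|z|^2$ is constant on $\partial\Omega$. Evaluate it at the point where $\xi=-k$, integrating along the negative axis with $t=-\xi$. The constant is $\theta^2\mathcal E(k)$, where
$$\mathcal E(k)=\int_0^k\sqrt{\frac{t+k^2}{t(1+t)}}\,dt-k.$$
The integrand equals $1$ at $t=k$. Therefore
$$\mathcal E'(k)=k\int_0^k\frac{dt}{\sqrt{t(1+t)(t+k^2)}}=\frac k2\int_0^\infty\frac{dt}{\sqrt{t(1+t)(t+k^2)}}=k\,\bK\big(\sqrt{1-k^2}\big),$$
by the substitutions $t\mapsto k^2/t$ and $t=\cot^2\alpha$. Since $\mathcal E(0+)=0$ and $\sqrt{1-k^2}=1-2R/\theta$, integration gives $\theta^2\mathcal E(k)=\cL$.

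It remains to show that $\frac12(\cL+|z|^2)-U$ attains its minimum over $\overline\Omega$ on $\partial\Omega$. A critical point off the slit satisfies $\sigma^2=1-\bar\xi$, that is, $|\xi|=k$. So there is none in $\Omega$. At a point $u$ of the slit, the right derivative along the real axis is $u-\theta<0$. This includes $u=D$, since $\sigma(D)=0$. So no point of the slit is a minimum either.
\end{proof}

\section{Proofs for Section~\ref{sec:low}}\label{app:low}

We shall use the fact that, for nonnegative integrable $a$ and $b$ with positive integrals,
\begin{equation}\label{eq:norm}
\frac12\bigg\|\frac a{\|a\|_1}-\frac b{\|b\|_1}\bigg\|_1\le\frac{\|a-b\|_1}{\max(\|a\|_1,\|b\|_1)}.
\end{equation}
We also use the following identity, valid in any dimension for a compactly supported signed measure $\nu$:
\begin{equation}\label{eq:chi}
\int\frac{(\nu*\varphi)^2}{\varphi}=\iint e^{\langle u,u'\rangle}\,d\nu(u)\,d\nu(u').
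\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:snis}]
Let $f=dP_\theta/dP$, let $\bar f$ be its sample mean, and let $\widehat Q$ be the reweighed empirical law. For every event $A$ we have $\E[\bar f\,\widehat Q(A)]=P_\theta(A)$. Splitting $f$ at a level $T$ gives
$$|\E\widehat Q(A)-P_\theta(A)|\le\tfrac12\E|\bar f-1|\le P_\theta(f>T)+\tfrac12\sqrt{T/n}.$$
Now $\log f(x)\le\theta x_1-\theta^2/2+R\theta$. By \eqref{eq:tilt}, under $P_\theta$ the coordinate $x_1$ lies stochastically between $\theta-R+G_1$ and $\theta+R+G_1$. The first claim follows with $\log T=\theta^2/2+(2R+b)\theta$. For the second, apply a union bound over the data to the event $\{x_1\ge\theta-R-b\}$.
\end{proof}

For the rest of this appendix Assumption~\ref{ass} holds, and $\delta=N^{-1/3}$. Note that $R\le\sqrt N\le\theta$ and $\theta/R\le N/R_0^2$.

\subsection{Proof of Proposition~\ref{prop:kernel}}

We first treat one frequency at a time.

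\begin{lemma}\label{lem:freq}
For each real $s$ with $|s|\le N^{1/6}/8$ there is a measurable $h_s:\R\to\CC$ such that, for all $u\in[0,D]$,
$$\big|\E h_s(u+G_1)-e^{(\theta+is)u}\big|\le e^{-c\sqrt N}e^{\theta u},\qquad\E|h_s(u+G_1)|^2\le e^{\cL+C\Delta}e^{\theta u}.$$
\end{lemma}

\begin{proof}
\emph{Step 1: a subharmonic weight.} Define $\Psi(u+iy)=\phi(u)+y^2/2$, where
$$\phi(u)=\begin{cases}u^2/2,&u\le\theta/2,\\ \theta u/2-\theta^2/8,&u\ge\theta/2.\end{cases}$$
The function $\Psi$ is $C^1$ and has Laplacian at least $1$. It satisfies $\Psi\le|z|^2/2$, with equality on $\overline\Omega$. Extend $U$ to $\CC$ by setting $U=\cL/2+\Psi$ outside $\Omega$. By Lemma~\ref{lem:pot}, the extension is $C^1$ across $\partial\Omega$, is subharmonic on $\CC$, and is at most $\cL/2+\Psi$ everywhere.

Let $g_1=\log(10\sqrt N/R)\le C\log N$. Then $R\sinh g_1>4\sqrt N$, so $\overline\Omega\subset\{g<g_1\}$ by \eqref{eq:g}. Choose a smooth $\psi$ with $\psi(t)=t$ for $t\le g_1$, with $\psi'(t)=-1$ for $t\ge g_1+1$, and with $|\psi'|\le1$ and $|\psi''|\le C$. Put
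$$V=U+\delta N\psi(g).$$
On $\{g<g_1\}$ both terms are subharmonic. Outside $\overline\Omega$, the Laplacian of the second term is $\delta N\psi''(g)|\nabla g|^2\ge-C\delta$ by \eqref{eq:g}, while that of $U$ is at least $1$. Hence $V$ is subharmonic on $\CC$. We have $\psi(g)\le2g_1+2-g$, $1+|z|^2\le5Ne^{2g}$ and $\delta N\ge2$. Therefore
\begin{equation}\label{eq:Vup}
(1+|z|^2)^2e^{2V}\le e^{2\Psi+\cL+C\Delta}\qquad\text{on }\CC.
\end{equation}

\emph{Step 2: an entire function.} Let $f(z)=e^{(\theta+is)z}$ and $g_0=\sqrt{\delta/(4C_1)}$. Suppose $g\le g_0$. Lemma~\ref{lem:pot}(b) gives $\theta\re z\le U+\delta Ng/4$. Since $|s|\le\delta\theta/8$ and $|\im z|\le2Rg$, we also have $|s\im z|\le\delta Ng/4$. Thus
\begin{equation}\label{eq:f}
|f|\le e^{V-\delta Ng/2}\qquad\text{on }\{g\le g_0\}.
\end{equation}
Let $\chi=\chi_0(g/g_0)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. By conformal invariance of the Dirichlet integral, $\int_\CC|\bar\partial\chi|^2\le C/g_0$.

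H\"ormander's theorem \cite[Theorem 4.4.2]{Hor} states that, for subharmonic $V$ and $a\in L^2(e^{-2V})$, the equation $\bar\partial v=a$ has a solution with $\int|v|^2e^{-2V}(1+|z|^2)^{-2}\le\int|a|^2e^{-2V}$. Take $a=f\bar\partial\chi$. Since $\delta Ng_0$ is a constant multiple of $\sqrt N$, \eqref{eq:f} gives
\begin{equation}\label{eq:v}
\int_\CC\frac{|v|^2e^{-2V}}{(1+|z|^2)^2}\le\frac C{g_0}e^{-\delta Ng_0/2}\le e^{-c\sqrt N}.
\end{equation}
The function $F=\chi f-v$ is entire. By \eqref{eq:f} and \eqref{eq:v}, $\int|F|^2e^{-2V}(1+|z|^2)^{-2}\le2\pi+2$. So \eqref{eq:Vup} yields
\begin{equation}\label{eq:F}
\int_\CC|F|^2e^{-2\Psi}\le e^{\cL+C\Delta}.
\end{equation}

Let $u\in[0,D]$. On the disc of radius $R/N^2$ about $u$ we have $g\le2/N$, by \eqref{eq:g}. On this disc $v=f-F$ is holomorphic, and $V\le\theta u+C$ by Lemma~\ref{lem:pot}(b). Apply the mean value inequality to $|v|^2$ and use \eqref{eq:v}. The factors lost are polynomial in $N$, so after decreasing $c$,
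\begin{equation}\label{eq:approx}
|F(u)-f(u)|\le e^{-c\sqrt N}e^{\theta u}.
\end{equation}

\emph{Step 3: back to the real line.} Write $F=\sum a_jz^j$. By \eqref{eq:F} and $\Psi\le|z|^2/2$, the sum $\sum j!\,|a_j|^2=\pi^{-1}\int|F|^2e^{-|z|^2}$ is finite. Let $\mathrm{He}_j$ be the monic Hermite polynomials for $\varphi$. Then $h_s=\sum a_j\mathrm{He}_j$ converges in $L^2(\varphi)$, and $F(z)=\int h_s(x)\varphi(x-z)\,dx$ for all $z\in\CC$. The first claim is now \eqref{eq:approx}.

Since $\varphi(x-t-iy)=\varphi(x-t)e^{iy(x-t)+y^2/2}$, Plancherel's theorem gives
$$\int|F(t+iy)|^2e^{-y^2}dy=\int|h_s(x)|^2e^{-(x-t)^2}dx.$$
Integrate against $e^{-2\phi(t)}dt$. The left side of \eqref{eq:F} becomes $\int|h_s(x)|^2m(x)\,dx$, where
$$m(x)=\int e^{-(x-t)^2-2\phi(t)}\,dt.$$
The function $t\mapsto(x-t)^2+2\phi(t)$ is convex, with second derivative at most $4$. Its minimum is $x^2/2$ if $x\le\theta$, and $\theta x-\theta^2/2$ if $x\ge\theta$. In both cases this equals $\min_{u\ge0}\{\theta u+(x-u)^2/2\}$. As $\int e^{-2t^2}dt>1$, we obtain $m(x)\ge e^{-\theta u}\varphi(x-u)$ for all $u\ge0$. The second claim follows from \eqref{eq:F}.
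\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Let $I_0=[-N,2N]$ and $\mathcal S=\{s\in\frac{2\pi}{3N}\mathbb Z:|s|\le N^{1/6}/8\}$, so that $|\mathcal S|\le N^2$. By Poisson summation,
$$\sum_{j\in\mathbb Z}\varphi(y-u+3Nj)=\frac1{3N}\sum_{s\in\frac{2\pi}{3N}\mathbb Z}e^{-s^2/2}e^{is(u-y)}.$$
Restrict to $y\in I_0$ and discard the frequencies outside $\mathcal S$. For $u\in[0,D]\subset[0,N]$ this gives
\begin{equation}\label{eq:poisson}
\int\bigg|\frac{\1_{I_0}(y)}{3N}\sum_{s\in\mathcal S}e^{-s^2/2}e^{is(u-y)}-\varphi(y-u)\bigg|\,dy\le2\Prob(|G_1|>N)+CNe^{-N^{1/3}/128}.
\end{equation}
Now put $I=\theta+I_0$, $\bar h=\sum_{s\in\mathcal S}|h_s|$ and
$$\kappa(x,y)=\frac{\1_I(y)}{3N}\,\re\sum_{s\in\mathcal S}e^{-s^2/2}e^{-is(y-\theta)}h_s(x).$$
Lemma~\ref{lem:freq} and \eqref{eq:poisson} give \eqref{eq:bias} and \eqref{eq:var}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}(a)}

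Translate so that $S\in[0,D]^d$, and put $Z=\int e^{\theta u_1}d\mu(u)\ge1$. For the untilted coordinates use
$$\kappa_0(x,y)=\frac{\1_{I_0}(y)}{3N}\sum_{s\in\mathcal S}\cos(s(x-y)).$$
By \eqref{eq:poisson}, this kernel satisfies \eqref{eq:bias} with $\theta$ replaced by $0$. Also $|\kappa_0|\le N^2\1_{I_0}/|I_0|$. Given samples $X^1,\dots,X^n$, set
$$\hat q(y)=\frac1n\sum_{i=1}^n\kappa(X^i_1,y_1)\prod_{j=2}^d\kappa_0(X^i_j,y_j).$$
The coordinates of $X$ are independent given $S$. So \eqref{eq:tilt} and \eqref{eq:bias} give
$$\|\E\hat q-Zp_\theta\|_1\le((1+\eta)^d-1)Z\le2d\eta Z.$$
Bound the standard deviation of $\hat q(y)$ using \eqref{eq:var}, and integrate over $I\times I_0^{d-1}$. This gives $\E\|\hat q-\E\hat q\|_1\le N^{2d}\sqrt{BZ/n}$.

Let $\widehat Q$ have density proportional to the positive part of $\hat q$, and choose it arbitrarily if that part vanishes. By \eqref{eq:norm} and $Z\ge1$,
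$$\E\,\TV(\widehat Q,P_\theta)\le2d\eta+N^{2d}\sqrt{B/n}.$$
Since $N^{2d}\le e^{2\Delta}$, the claim follows.\qed

\subsection{Proof of Theorem~\ref{thm:low}(b)}

It suffices to construct two mixing measures on $[0,D]$. They can then be translated by $-R$ and placed on the first axis.

Let $R'=(1-\delta)R$, and let $D',\Omega',U',\cL'$ be the corresponding objects. By \eqref{eq:L},
$$0\le\cL-\cL'\le2\delta N\,\bK(1-R/\theta)\le C\Delta.$$
By Lemma~\ref{lem:pot}, $D\in\Omega'$ and $U'(D)\le\theta D-\frac23\sqrt N$. Put $A=e^{\sqrt N/3}$.

For a real polynomial $F=\sum a_jz^j$, define $\|F\|_*^2=\sum j!\,a_j^2$. The Cauchy--Schwarz inequality gives $|F(z)|\le\|F\|_*e^{|z|^2/2}$. Suppose that $|F(u)|\le e^{\theta u}$ on $[0,D']$ and that $\|F\|_*\le e^{\cL'/2}$. Then $\log|F|\le U'$ on the boundary of $\Omega'\setminus[0,D']$. By the maximum principle the same holds at $D$. By homogeneity, every real polynomial therefore satisfies
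$$Ae^{-\theta D}|F(D)|\le A^{-1}\max\Big\{\sup_{0\le u\le D'}e^{-\theta u}|F(u)|,\ e^{-\cL'/2}\|F\|_*\Big\}.$$
Apply the Hahn--Banach theorem in the product of $C[0,D']$ and the space of polynomials, equipped with this maximum norm, and then the Riesz representation theorem. We obtain a signed measure $\beta$ on $[0,D']$ such that $\nu=Ae^{-\theta D}\delta_D-\beta$, where $\delta_D$ is the point mass at $D$, satisfies
$$\int e^{\theta u}\,d|\beta|(u)\le A^{-1},\qquad\Big|\int F\,d\nu\Big|\le A^{-1}e^{-\cL'/2}\|F\|_*\quad\text{for all }F.$$
The second inequality says that the moments $m_j$ of $\nu$ obey $\sum_jm_j^2/j!\le A^{-2}e^{-\cL'}$.

Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition. Both parts have mass at most $A^{-1}+Ae^{-2N}=o(1)$. So
$$\mu^\pm=(1-\nu^\pm(\R))\,\delta_0+\nu^\pm$$
are probability measures, and their moments of order $j\ge1$ differ by $m_j$. Put $p^\pm=\mu^\pm*\varphi$, and note that $p^-\ge\varphi/2$. By \eqref{eq:chi},
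$$\Hel^2(P^-,P^+)\le2\int\frac{(p^+-p^-)^2}\varphi=2\sum_{j\ge1}\frac{m_j^2}{j!}\le e^{-\cL+C\Delta}.$$
Up to $o(1)$ in total variation norm, $e^{\theta u}\mu^-$ equals $\delta_0$ and $e^{\theta u}\mu^+$ equals $\delta_0+A\delta_D$. Since $A\to\infty$, the remaining claims of (b) follow from \eqref{eq:tilt}.

Finally, $\TV((P^-)^{\otimes n},(P^+)^{\otimes n})\le\sqrt n\,\Hel(P^-,P^+)$, which is $o(1)$ if $\log n\le\cL-(C+1)\Delta$. The two targets are at distance $\Prob(|G_1|\le R)-o(1)$. So every sampler has error at least $\frac12\Prob(|G_1|\le R)-o(1)$ under one of the two laws. Together with (a), this gives the formula for $\log n^*_\epsilon$.\qed

\section{Proofs for Section~\ref{sec:fit}}\label{app:fit}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Translate the slab to $\{0\le u_1\le D\}$. This changes none of the quantities in the theorem. Put $Z_P=e^{-\theta^2/2}Pe^{\theta x_1}\ge1$, define $Z_Q$ likewise, and let $Z=\max(Z_P,Z_Q)$. Let $\kappa$ act on the first coordinate:
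$$(\mathcal Tp)(y)=\int\kappa(x,y_1)\,p(x,y_2,\dots,y_d)\,dx.$$
Integrating \eqref{eq:bias} against the mixing measure gives $\|\mathcal Tp-Z_Pp_\theta\|_1\le\eta Z_P$, and likewise for $Q$. By the Cauchy--Schwarz inequality and \eqref{eq:var},
$$\|\mathcal Tp-\mathcal Tq\|_1\le\int\bar h(x_1)|p-q|\le\Hel(P,Q)\Big(2\int\bar h(x_1)^2(p+q)\Big)^{1/2}\le2\sqrt{BZ}\,\Hel(P,Q).$$
Hence $\|Z_Pp_\theta-Z_Qq_\theta\|_1/Z\le2\eta+2\sqrt B\,\Hel(P,Q)$. The left side is at least $|Z_P-Z_Q|/Z$. By \eqref{eq:norm} it is also at least $\TV(P_\theta,Q_\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Put $\rho=\lambda^{1/4}\log n/(R\log\log n)$. Then $\Lambda_n=\sqrt\lambda\,\rho^2/2$, and \eqref{eq:Lasy} gives $\cL(R,\rho)=(\lambda^{1/4}+o(1))\log n$.

(a) The estimator $\widehat P$ is a Gaussian mixture whose likelihood is at least that of $P$. For such estimators, $\Hel(\widehat P,P)\le n^{-1/2}(\log n)^C$ with probability tending to one, uniformly over $P\in\cG_{d,R}$, with $C=C(d,R)$ \cite[Theorem 2.1]{SG}; see \cite{GV} for $d=1$. We work on this event and claim that
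\begin{equation}\label{eq:ratio}
\sup_{\|x\|\le\rho}|\hat p(x)/p(x)-1|\to0.
\end{equation}
The densities in $\cG_{d,R}$ and their linear tilts are Lipschitz, with a constant depending only on $d$. So two of them that are close in $L^1$ are uniformly close. For fixed $\rho_0$, the density $p$ is bounded below on $\{\|x\|\le\rho_0\}$. This proves \eqref{eq:ratio} on that ball.

For $\rho_0\le\|x\|\le\rho$, let $p_x$ be the density of the tilt of $P$ by the weight $e^{\langle x,\cdot\rangle}$. Then
$$p(x)=e^{-\|x\|^2}\,p_x(x)\,Pe^{\langle x,\cdot\rangle},\qquad p_x(x)\ge(2\pi)^{-d/2}e^{-R^2/2},$$
where the inequality comes from \eqref{eq:tilt}. The same holds for $\hat p$. Apply Theorem~\ref{thm:stab} in the direction of $x$, with $\theta=\|x\|$. Since $\lambda<1$, its bound is at most $e^{-c(R\rho_0)^{1/3}}+o(1)$, uniformly in $x$. Letting $n\to\infty$ and then $\rho_0\to\infty$ proves \eqref{eq:ratio}.

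Every law in $\cG_{d,R}$ gives mass at most $e^{-(1-o(1))\rho^2/2}=o(e^{-\Lambda_n})$ to $\{\|x\|>\rho\}$. Together with \eqref{eq:ratio}, this shows that $\int w|\hat p-p|=o(Pw)$, uniformly over $w\in\mathcal W(P,\Lambda_n)$. Part (a) now follows from \eqref{eq:norm}.

(b) Take $P^\pm$ from Theorem~\ref{thm:low}(b) with $\theta=\rho$. Since $\lambda>1$, we have $n\Hel^2(P^-,P^+)\to0$. Let $w(x)=e^{\theta x_1}\1\{x_1\le\theta+\sqrt\theta\}$. By \eqref{eq:tilt}, $P^\pm w=(1-o(1))P^\pm e^{\theta x_1}$ and $\TV(P^\pm_w,P^\pm_\theta)\to0$. Moreover $\sup w/P^\pm w=e^{(1+o(1))\theta^2/2}\le e^{\Lambda_n}$. This proves (b).

We also verify the remark after the theorem. The half-space $E=\{x_1\ge\theta\}$ has probability $e^{-(1+o(1))\theta^2/2}\ge e^{-\Lambda_n}$ under both laws, and
$$P^\pm(E)=P^\pm e^{\theta x_1}\cdot\int_Ee^{-\theta x_1}\,dP^\pm_\theta.$$
The first marginal density of $P^\pm_\theta$ is at most $1$, and is at least $\varphi(R+1)$ on $[\theta,\theta+1]$. So the two integrals are comparable, and $P^-(E)/P^+(E)\to0$.
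\end{proof}

\section{Proofs for Section~\ref{sec:high}}\label{app:high}

In this appendix $R$ and $\epsilon$ are fixed, constants may depend on both, and $\theta$ is large. We write $x_\perp$ for the component of $x$ orthogonal to $e_1$. We shall prove that
\begin{equation}\label{eq:highup}
n^*_\epsilon\le(d+e^{\cL})\,e^{C\theta},
\end{equation}
and that, if $\epsilon$ is small enough in terms of $R$,
\begin{equation}\label{eq:highlow}
n^*_\epsilon\ge\min\{cd,\ e^{\theta^2/2-C\theta}\}.
\end{equation}
Lemma~\ref{lem:snis} gives $\log n^*_\epsilon\le\theta^2/2+C\theta$. Theorem~\ref{thm:low}(b) gives $\log n^*_\epsilon\ge\cL-C\theta$ in every dimension, provided $\epsilon<\frac12\Prob(|G_1|\le R)$. Finally, $\cL=R\theta\log\theta+O(\theta)$, which is less than $\theta^2/2$. These four bounds prove Theorem~\ref{thm:high}.

\subsection{Proof of the upper bound \eqref{eq:highup}}

We use the following observation twice. Let $\Sigma\succeq0$ have trace at most $R^2$, and let $\widehat\Sigma$ be symmetric with $\|\widehat\Sigma-\Sigma\|\le t$. Let $E$ be spanned by the eigenvectors of $\widehat\Sigma$ with eigenvalue above $2t$. Then the quadratic form of $\Sigma$ is at least $t$ on unit vectors in $E$, so $\dim E\le R^2/t$. It is at most $3t$ on unit vectors orthogonal to $E$.

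Let $\Sigma$ and $\Sigma_\theta$ be the second moment matrices of $S_\perp$ under $\mu$ and $\mu_\theta$. Since $\mu_\theta\le e^{2N}\mu$, we have $\Sigma_\theta\preceq e^{2N}\Sigma$. Fix $\gamma\in(0,1)$ with $e^{R^2}R\sqrt{6\gamma}\le\epsilon^2/4$. We use three independent batches of samples.

\emph{First batch.} The vector $X_\perp$ is sub-Gaussian with a constant depending on $R$, and its second moment matrix is $I+\Sigma$. The empirical second moment matrix of $n$ samples therefore has expected error at most $C(\sqrt{d/n}+d/n)$ in operator norm \cite[Theorem 4.7.1]{Ver}. So $Cde^{4N}$ samples estimate $\Sigma$ within $\gamma e^{-2N}$, with probability at least $1-\epsilon/4$. The observation gives a subspace $E_1\subset e_1^\perp$ of dimension at most $R^2e^{2N}/\gamma$. The form of $\Sigma_\theta$ is at most $3\gamma$ on unit vectors orthogonal to $e_1$ and $E_1$.

\emph{Second batch.} Let $\Pi$ be the projection onto $E_1$. Put $h(x)=\int\kappa(x+R,y)\,dy$ and $Z=\int e^{\theta(u_1+R)}d\mu(u)\ge1$. Consider the sample means of
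$$h(X_1)\qquad\text{and}\qquad h(X_1)\,(\Pi XX^T\Pi-\Pi).$$
Given $S$, the variables $X_1$ and $\Pi X$ are independent. By \eqref{eq:bias}, the two expectations are $Z(1+O(\eta))$ and $Z(\Pi\Sigma_\theta\Pi+O(\eta))$. By \eqref{eq:var}, the mean square fluctuations in Frobenius norm are at most $CBZ(1+\dim E_1)^2/n$. So with $n=\lceil Be^{5N}\rceil$, the ratio of the two means is within $\gamma$ of $\Pi\Sigma_\theta\Pi$ with probability $1-o(1)$.

Applying the observation inside $E_1$ gives $E_2\subset E_1$ with $\dim E_2\le R^2/\gamma$. Put $E=\R e_1\oplus E_2$. Split a unit vector orthogonal to $E$ as $a+a'$, with $a\in E_1$ and $a'\perp E_1$. The form of $\Sigma_\theta$ on this vector is at most $2(3\gamma\|a\|^2+3\gamma\|a'\|^2)=6\gamma$.

\emph{Third batch.} Let $\mu'$ be the projection of $\mu_\theta$ onto $E$. Let $T,\widetilde T$ be independent with law $\mu_\theta$. Denote their components in $E$ by one prime and those in $E^\perp$ by two. By the Cauchy--Schwarz inequality and \eqref{eq:chi},
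\begin{align*}
\|(\mu_\theta-\mu')*\varphi\|_1^2&\le\E\big[e^{\langle T,\widetilde T\rangle}-e^{\langle T',\widetilde T'\rangle}\big]\\
&\le e^{R^2}\,\E|\langle T'',\widetilde T''\rangle|\le e^{R^2}R\sqrt{6\gamma}\le\epsilon^2/4.
\end{align*}
So $P_\theta$ is within $\epsilon/4$ in total variation of the product of its marginal on $E$ and the standard Gaussian on $E^\perp$. That marginal is the tilt of the marginal of $P$ on $E$, and $\dim E$ is bounded. By Theorem~\ref{thm:low}(a), it can be estimated with error $o(1)$ from $e^{\cL+C\Delta}$ further samples.

The total expected error is at most $\epsilon/2+o(1)$. Adding the sizes of the three batches gives \eqref{eq:highup}.\qed

\subsection{Proof of the lower bound \eqref{eq:highlow}}

We may assume that $m=d-1$ exceeds a large constant. Put
$$r=\min(R/3,1/4),\qquad\gamma=r^2/30,\qquad\tau=r^2/m.$$
Choose $L$ so large that $e^{-rL/2}+16/L^2\le\gamma$. Suppose that
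$$n\le\min\{\gamma m,\ e^{(\theta-L-1)^2/2}\}.$$

\emph{The prior.} For $v\in\R^m$ with $\|v\|<2r$, let $P^v\in\cG_{d,R}$ have signal $S=(r|s|,sv)$. Here $s$ takes the values $0,1,-1$ with probabilities proportional to $1,\frac12e^{-r\theta},\frac12e^{-r\theta}$. After tilting, these probabilities become $\frac12,\frac14,\frac14$. Draw $v$ from $\cN(0,\tau I_m)$ conditioned on $\|v\|<2r$.

Write the samples as $(x_i,y_i)\in\R\times\R^m$, and let $\mathcal A$ be the event that
$$\max_ix_i\le\theta-L\qquad\text{and}\qquad\sum_iy_iy_i^T\preceq2mI.$$
The first condition fails with probability at most $ne^{-(\theta-L-r)^2/2}$. The matrix with rows $y_i$ is a standard Gaussian matrix plus a matrix of norm at most $2r\sqrt n$. The Gaussian matrix has norm at most $1.1\sqrt m+\sqrt n$ with probability at least $1-2e^{-cm}$ \cite[Corollary 7.3.3]{Ver}. Hence $\Prob(\mathcal A)\to1$ as $m,\theta\to\infty$.

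\emph{The posterior.} We claim that on $\mathcal A$,
\begin{equation}\label{eq:post}
\E[vv^T\mid\text{data}]\preceq(1+\gamma)\tau I.
\end{equation}
As a function of $v$, the likelihood of the $i$th sample is proportional to
$$1+a_ie^{-\|v\|^2/2}\cosh\langle v,y_i\rangle,\qquad a_i=e^{r(x_i-\theta)-r^2/2}\le e^{-rL}.$$
Let $\pi_i(v)$ be the conditional probability that $s_i\ne0$, given $v$ and this sample. Then $\pi_i(v)\le\min\{1,e^{-rL+|\langle v,y_i\rangle|}\}$. The Hessian of the logarithm of this likelihood is the conditional covariance of $s_iy_i-s_i^2v$, minus $\pi_i(v)I$. It is therefore at most $2\pi_i(v)(y_iy_i^T+vv^T)$.

So the posterior has density $e^{-\Phi}$ on the ball, where
$$\nabla^2\Phi\succeq\tau^{-1}I-J(v),\qquad J(v)=2\sum_i\pi_i(v)y_iy_i^T+2nvv^T.$$
On $\mathcal A$ we have $0\preceq\tau J\preceq5r^2I\preceq\frac12I$. The posterior is even in $v$, so its mean is zero.

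The Brascamp--Lieb inequality \cite{BL,BoL} states that a probability density $e^{-\Phi}$ on a convex open set, with $\nabla^2\Phi\succ0$, has covariance at most $\E(\nabla^2\Phi)^{-1}$. Since $(1-t)^{-1}\le1+2t$ on $[0,\frac12]$, it gives
\begin{equation}\label{eq:BL}
\E[vv^T\mid\text{data}]\preceq\tau I+2\tau^2\,\E[J(v)\mid\text{data}]\preceq2\tau I.
\end{equation}
We now feed the crude bound back into the finer one. As $\|y_i\|^2\le2m$, the posterior second moment of $\langle v,y_i\rangle$ is at most $4r^2$. Chebyshev's inequality at the level $rL/2$ gives
$$\E[\pi_i(v)\mid\text{data}]\le e^{-rL/2}+16/L^2\le\gamma\qquad\text{for every }i.$$
Hence $\E[J(v)\mid\text{data}]\preceq(4\gamma m+8r^2n)I\preceq5\gamma mI$. Since $10r^2\le1$, substituting in \eqref{eq:BL} proves \eqref{eq:post}.

\emph{The test.} Let $s$ have the tilted probabilities $\frac12,\frac14,\frac14$, so that $\E(sr+G_1)^2=1+r^2/2$. Choose $b=b(r)$ with $\E\min\{(sr+G_1)^2,b\}\ge1+0.4r^2$. Define
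$$f_v(x)=\min\big\{\langle x_\perp,v\rangle^2/r^2,\ b\big\}\;\1\{\|x_\perp\|^2\le(1+\gamma)m\}\in[0,b].$$
The output $Y$ of any sampler is conditionally independent of $v$ given the data. So \eqref{eq:post} gives
$$\E f_v(Y)\le(1+\gamma)^2+b\,\Prob(\mathcal A^c)\le1+0.1r^2+o(1).$$
Suppose instead that $Y$ has law $P^v_\theta$ given $v$. As $m\to\infty$, we have $\|v\|\to r$ and $\|Y_\perp\|^2/m\to1$ in probability. Also $\langle Y_\perp,v\rangle/r$ converges in distribution to $sr+G_1$. In this case, therefore,
$$\E f_v(Y)\ge1+0.4r^2-o(1).$$
For large $m$ and $\theta$ the two expectations differ by at least $0.2r^2$. So the error of the sampler, averaged over the prior, is at least $0.2r^2/b$. This constant depends only on $R$, and \eqref{eq:highlow} follows for every smaller $\epsilon$.\qed

\end{document}
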